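# Minimum Gain of Parallel Feedforward Compensation over Balanced Signed Graphs: Sharp Lower Bounds and Switched Compensators

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider passive agents on a strongly connected, weight-balanced signed digraph whose Laplacian $L$ has a simple zero eigenvalue. Li, Lestas and Qiu showed that a parallel feedforward compensator (PFC) synchronizes the agents if its passivity index exceeds the passivity shortage $r$ of $L$. We study how far the gain of the PFC can be lowered, for scalar outputs and $r>0$.

Firstly, for every such graph and every $\gamma<r$, there is one group of second-order passive linear agents, with direct feedthrough, that no PFC of $\mathcal L_2$ gain at most $\gamma$ synchronizes. The PFC may be nonlinear, time-varying, centralized and designed for these agents. For agents without feedthrough, the same bound holds for stable linear time-invariant PFCs, and for smooth nonlinear PFCs chosen before the agents.

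Secondly, switching can break this bound when the agents have no feedthrough. On undirected graphs, local gains of any amplitude above $1/\|L\|$, designed from the graph and switched on a common accelerating schedule, synchronize linear passive agents globally and nonlinear ones semiglobally. No PFC of gain at most $1/\|L\|$ synchronizes even integrators. The ratio of the two thresholds is unbounded already for three agents.

## 1. Introduction

Heterogeneous passive agents synchronize under diffusive couplings on balanced, strongly connected graphs with positive weights [2]. With negative weights, the usual condition is that the Laplacian remains positive semidefinite [3]. Li, Lestas and Qiu [1] removed this condition by adding a PFC, a device from adaptive control [4] that had also been applied to synchronization in [5]. Their compensator must have a passivity index, and hence a gain, larger than a constant $r$ determined by the graph. This constant can be arbitrarily large on a graph with bounded weights. Optimal PFC design has been studied for a single plant [6], but we know of no lower bound that matches the condition of [1].

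Converse passivity theorems are the closest results. A system that is stable against every passive environment must itself be passive, as shown in [7] for scalar linear time-invariant (LTI) systems and in [8, 9] for wider classes. Networks are named as future work in [9]. The difficulty is that the agents form a *diagonal* environment. Scaled gain or passivity tests are exact for diagonal time-varying uncertainty [10, 11], but generally conservative for diagonal LTI uncertainty [12]. Moreover, these results choose the environment after the system, so they do not constrain a compensator designed for the given agents.

The contributions are the following. They concern scalar outputs and the graphs of Section 2.1.

1. **The constant $r$ is optimal on every graph.** For each $\gamma<r$, one group of second-order passive LTI agents with feedthrough defeats all compensators of gain at most $\gamma$ (Theorem 2). In the worst case over passive LTI agents, the static local gain of [1] therefore cannot be improved by nonlinearity, time variation, centralization or knowledge of the agents.
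2. **Without agent feedthrough, $r$ remains optimal for two classes of PFCs.** One group of almost identical harmonic oscillators defeats all stable LTI compensators of gain at most $\gamma<r$ (Theorem 1). Each smooth nonlinear compensator of such gain fails on some lossless agents with two states each (Theorem 3).
3. **Without agent feedthrough, switching can do better.** Switched local gains need only be large enough to make the algebraic loop singular. Convergence is global for linear agents and semiglobal for nonlinear ones (Theorem 4). On undirected graphs the resulting threshold is $1/\|L\|$, and it is optimal among all compensators (Theorem 5).

Several tools are borrowed. Theorem 2 ends with the orthogonal decomposition argument of Takeda and Bergen [13]; the corresponding bound for LTI perturbations is used in robust instability analysis [14]. Our task is to build diagonal passive agents for which that bound approaches $r$. Theorem 3 adapts the energy-extracting environment of [8]. Theorem 4 uses the averaging principle of [15, 16]; its new ingredient is that small gains can reproduce a large one exactly on average.

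Section 2 fixes the setting, and Section 3 states the problems. Section 4 proves the lower bounds, Section 5 treats switching, and Section 6 concludes.

## 2. Preliminaries

Notation: $|\cdot|$ is the Euclidean norm and $\|\cdot\|$ the induced norm. The all-one vector in $\mathbb R^N$ is $\mathbf 1$, and $\Pi=I-\mathbf 1\mathbf 1^T/N$. The Laplace transform of $x$ is $\hat x$. We write $x\in\mathcal L_{2,\alpha}$ if
$$\|x\|_\alpha^2:=\int_0^\infty e^{-2\alpha t}|x|^2dt<\infty .$$
For a function $X$ on the line $\operatorname{Re}s=\alpha$, we put $\|X\|_\alpha^2=\frac1{2\pi}\int|X(\alpha+j\omega)|^2d\omega$. Thus $\|\hat x\|_\alpha=\|x\|_\alpha$ for $x\in\mathcal L_{2,\alpha}$.

### 2.1. Signed weighted graphs

Throughout, $L$ is the Laplacian of a strongly connected, weight-balanced signed digraph on $N\ge2$ nodes, and zero is a simple eigenvalue of $L$. Hence $L\mathbf 1=0$ and $\mathbf 1^TL=0$. The pseudoinverse $M=L^\dagger$ satisfies $ML=LM=\Pi$ and $M=\Pi M\Pi$.

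Let $r$ be the least constant such that $rL^TL+(L+L^T)/2\ge0$. Evaluating this form at $Mw$ gives
$$r=\max\{-w^TMw:\ w\in\mathbb R^N,\ \mathbf 1^Tw=0,\ |w|=1\}.\tag{1}$$
We assume $r>0$, which means that $L+L^T$ is not positive semidefinite. We fix a maximizer $v$ in (1). Note that $|v_i|<1$ for all $i$.

### 2.2. Passivity

An agent with scalar input $u_i$ and output $y_i$ is *passive* if $\dot V_i\le u_iy_i$ for a positive definite, radially unbounded $C^1$ storage function $V_i$. It is *lossless* if equality holds. We write $V=\sum_iV_i$.

An agent *without feedthrough* has the form used in [1],
$$\dot x_i=f_i(x_i)+g_i(x_i)u_i,\qquad y_i=h_i(x_i),\tag{2}$$
where we take $f_i,g_i,h_i$ locally Lipschitz. A *passive LTI agent* is a minimal realization of a proper positive real function $P_i(s)$. It has a quadratic storage function by the positive real lemma, and it may have feedthrough $P_i(\infty)\ge0$.

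## 3. Parallel Feedforward Compensator and Problem Formulation

### 3.1. Parallel feedforward compensator

A PFC is any causal map $u\mapsto y_c$ between locally square integrable $\mathbb R^N$-valued signals. It is *local* if $y_{ci}$ depends only on $u_i$. An LTI PFC has a proper rational transfer matrix and starts at rest.

The interconnection is $u=-L(y+y_c)$. Equivalently, for some scalar signal $c$,
$$\mathbf 1^Tu=0,\qquad y=c\mathbf 1-Mu-y_c.\tag{3}$$
As in [1], closed loops are assumed well-posed. The PFC *synchronizes* the agents if, from every initial state of the agents, the solution exists on $[0,\infty)$ and $\Pi y\to0$.

The PFC has *gain at most* $\gamma>0$ if there is a constant $\beta\ge0$ such that, for all inputs and all $t\ge0$,
$$\int_0^t|y_c|^2\le\gamma^2\int_0^t|u|^2+\beta.\tag{4}$$

The next lemma is the static case of [1, Theorem 3]. We recall the argument because we also need it for agents with feedthrough.

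**Lemma 1.** *If $\nu>r$, then $y_c=\nu u$ synchronizes every group of passive agents (2) and every group of passive LTI agents.*

**Proof.** Let $\Theta\ge0$ be the diagonal matrix of agent feedthroughs. A null vector $w$ of $I+L(\nu I+\Theta)$ satisfies $\mathbf 1^Tw=0$ and $w^T(M+\nu I+\Theta)w=0$. Hence $w=0$ by (1), and the loop is well-posed. By (3),
$$\dot V\le u^Ty=-u^T(M+\nu I)u\le-(\nu-r)|u|^2.$$
LaSalle's principle gives $u\to0$, so $\Pi y=-(M+\nu I)u\to0$. ∎

### 3.2. Problem formulation

We address two questions.

1. Can a PFC of gain less than $r$ do the same, if it is allowed to depend on the agents?
2. Does the answer change when the agents have no feedthrough?

The following reduction will be applied with $Y=\operatorname{diag}(1/P_i)$.

**Lemma 2.** *Let $Y,G$ be complex $N\times N$ matrices with $\|Y\|\|G\|\le1/2$. Define $F=(I+YG)^{-1}Y$ and $\phi=\mathbf 1^TF\mathbf 1$. Then*
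$$\|F-Y+YGY\|\le2\|G\|^2\|Y\|^3.\tag{5}$$
*Consider the equations $u=Yy$, $\mathbf 1^Tu=0$, $y=c\mathbf 1-Gu-d$. If $\phi=0$, they have a solution with $d=0$, $c=1$ and $u=F\mathbf 1$. If $\phi\ne0$, they imply*
$$u=Td,\qquad T=-F+\frac{F\mathbf 1\mathbf 1^TF}{\phi}.\tag{6}$$

**Proof.** The identity $F=Y-YGY+(I+YG)^{-1}(YG)^2Y$ gives (5). Eliminating $y$ gives $u=F(c\mathbf 1-d)$. The constraint $\mathbf 1^Tu=0$ then reads $c\phi=\mathbf 1^TFd$. ∎

## 4. Gain Limitations Imposed by Agent Dynamics

All three constructions use the common signal $c$ in (3). It supplies no net power, since $\mathbf 1^Tu=0$, but it moves power between the agents. Energy released by the graph can thus be shared so that every agent absorbs some of it.

### 4.1. Linear time-invariant compensators

Consider the harmonic oscillators
$$\dot\xi_i=y_i,\qquad \dot y_i=-\omega_i^2\xi_i+u_i,\qquad\omega_i>0.\tag{7}$$

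**Theorem 1.** *(i) Let $0<\gamma<r$ and $\omega>0$, and put $\omega_i^2=\omega^2-\varepsilon\omega v_i$. For all sufficiently small $\varepsilon>0$, no stable LTI PFC $C(s)$ with $\|C\|_\infty\le\gamma$, local or not, synchronizes (7). From the synchronized state $\xi(0)=0$, $y(0)=\mathbf 1$, the transform $\Pi\hat y$ has a pole with real part greater than $\varepsilon^2(r-\gamma)/(4N)$.*

*(ii) If a stable LTI PFC synchronizes every group (7), then*
$$w^T\big(M+\operatorname{Re}C(j\omega)\big)w\ge0\quad\text{for all }\omega\in\mathbb R\text{ and all real }w\perp\mathbf 1.\tag{8}$$

**Proof.** Take a real unit vector $w\perp\mathbf 1$, and let $\omega_i^2=\omega^2-\varepsilon\omega w_i$. Use the notation of Lemma 2 with $Y=\operatorname{diag}(s+\omega_i^2/s)$ and $G=M+C(s)$.

Put $s=j\omega+\varepsilon^2z$, with $z$ in a compact subset of the open right half-plane. Then
$$Y=j\varepsilon\operatorname{diag}(w)+2\varepsilon^2zI+O(\varepsilon^3).$$
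Since $\mathbf 1^Tw=0$, (5) gives
$$\varepsilon^{-2}\phi=2Nz+w^T(M+C(s))w+O(\varepsilon).\tag{9}$$
The error bound depends on $C$ only through an upper bound on $\|C\|_\infty$.

We claim that a zero $s_0$ of $\phi$ in this region is a pole of $\Pi\hat y$. For the stated initial condition, $\hat u=Y\hat y-\mathbf 1$ and $\hat y=\hat c\mathbf 1-G\hat u$. Together with $\mathbf 1^T\hat u=0$, these give
$$\phi\,\hat c=\mathbf 1^T(I+YG)^{-1}\mathbf 1=N+O(\varepsilon).$$
Thus $\hat c$ has a pole at $s_0$. We also have $\mathbf 1^TY\hat y=N$ and $\operatorname{Re}\mathbf 1^TY(s_0)\mathbf 1>0$. If $\Pi\hat y$ were analytic at $s_0$, then $\hat y$ would be analytic there, and so would $\hat u$ and $\hat c$. This proves the claim.

For (i), take $w=v$. By (9),
$$|\varepsilon^{-2}\phi-(2Nz-r)|\le\gamma+O(\varepsilon).$$
Rouché's theorem gives a zero in the disc $|2Nz-r|<(r+\gamma)/2$, for all $\varepsilon$ below a bound independent of $C$. In this disc, $\operatorname{Re}z>(r-\gamma)/(4N)$.

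For (ii), suppose that (8) fails. By continuity and symmetry, it fails for some $\omega>0$ and some unit vector $w$. As $\varepsilon\to0$, the function (9) converges locally uniformly to $2Nz+w^T(M+C(j\omega))w$, whose zero lies in the open right half-plane. By Hurwitz's theorem, $\phi$ has a zero near it for small $\varepsilon$. The claim then contradicts synchronization. ∎

**Remark 1.** For identical local compensators $C=C_0(s)I$, condition (8) is $\operatorname{Re}C_0(j\omega)\ge r$ at every frequency. For such compensators, the passivity hypothesis of [1, Theorem 3] is therefore necessary, up to strictness of the inequality.

### Example 1

The Laplacian of [1, Example 4] is
$$L=\begin{bmatrix}-1&0&-1&2\\-1&1&0&0\\2&-1&-1&0\\0&0&2&-2\end{bmatrix}.$$
Its nonzero eigenvalues satisfy $(\lambda+1)^3=9$. Identical oscillators with $C=\nu I$ synchronize exactly when $\nu>\max_{\lambda\neq0}\operatorname{Re}(-1/\lambda)\approx0.275$.

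For $w\perp\mathbf 1$, one finds $w^T(M+I/2)w=2w_2^2+w_4^2/2$. Hence $r=1/2$ and $v=(1,0,-1,0)^T/\sqrt2$. If $0.28\le\nu<0.5$, identical oscillators synchronize, but an arbitrarily small opposite detuning of oscillators 1 and 3 makes the outputs diverge. By (9), the unstable mode grows at the rate $\varepsilon^2(1/2-\nu)/8+o(\varepsilon^2)$.

### 4.2. Arbitrary compensators

A nonlinear or time-varying PFC can move energy between frequencies, so an argument near one frequency is no longer enough. We use agents that are lossless at the frequency $1$ and accept very little input at other frequencies. Define
$$P_i(s)=\frac1{\varepsilon B_i(s)},\qquad B_i(s)=\frac{(1+v_i)s^2+v_i^2s+1}{s^2+s+1+v_i}.\tag{10}$$
Biquadratic functions of this type occur in Brune's network synthesis [17]. Each $B_i$ is stable, and direct computation gives
$$\operatorname{Re}B_i(j\omega)=\frac{(1+v_i)(1-\omega^2)^2}{|1+v_i-\omega^2+j\omega|^2},\qquad B_i(j)=jv_i,\qquad B_i'(j)=2+v_i.\tag{11}$$
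Also $B_i(\infty)=1+v_i>0$. By the minimum principle, $\operatorname{Re}B_i>0$ on the closed right half-plane except at $\pm j$. In particular, $P_i$ is proper and positive real.

**Theorem 2.** *Let $0<\gamma<r$. For all sufficiently small $\varepsilon>0$, no PFC of gain at most $\gamma$ synchronizes the passive agents (10).*

*More precisely, let $\alpha=\varepsilon(r-\gamma)/(4N)$. For each $\beta\ge0$, there is an initial state of the agents from which every trajectory on $[0,\infty)$ satisfying (3) and (4) has $\Pi y\notin\mathcal L_{2,\alpha}$.*

**Proof.** Let $B=\operatorname{diag}(B_i)$ and $\psi=\sum_iB_i$. Apply Lemma 2 with $Y=\varepsilon B(s)$ and $G=M$. Uniformly on the closed right half-plane,
$$F=\varepsilon B+O(\varepsilon^2),\qquad \phi=\varepsilon\psi-\varepsilon^2\mathbf 1^TBMB\mathbf 1+O(\varepsilon^3).\tag{12}$$
By (11), $\psi(j)=0$ and $\psi'(j)=2N$. Hence, for $s=j+\varepsilon z$ with $z$ bounded and $\operatorname{Re}z\ge0$,
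$$\varepsilon^{-1}F=j\operatorname{diag}(v)+O(\varepsilon),\qquad \varepsilon^{-2}\phi=2Nz-r+O(\varepsilon).\tag{13}$$

*Step 1: $\|T(s)\|\le1/\gamma$ on the line $\operatorname{Re}s=\alpha$.* By conjugation it suffices to treat $\operatorname{Im}s\ge0$. The only zero of $\psi$ in the closed first quadrant is the simple zero $j$, and $\psi(\infty)=N$. Thus $|\psi(s)|\ge c_0\min\{1,|s-j|\}$ there, for some $c_0>0$.

Suppose that $|s-j|\ge\varepsilon R$ and $\varepsilon R\le1$. By (12), there are constants $c_1,c_2$, independent of $R$ and $\varepsilon$, such that $|\phi|\ge\varepsilon^2(c_0R-c_1)$ and $\|F\|\le c_2\varepsilon$. For $c_0R>c_1$, (6) gives
$$\|T(s)\|\le c_2\varepsilon+\frac{Nc_2^2}{c_0R-c_1}.$$
Fix $R$ so that the last term is below $1/(2\gamma)$. The required bound then holds on this part of the line for small $\varepsilon$.

On the remaining part, $|z|\le R$ and $\operatorname{Re}z=(r-\gamma)/(4N)$. Hence $|2Nz-r|\ge(r+\gamma)/2$. By (13), for small $\varepsilon$,
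$$T=-\frac{vv^T}{2Nz-r}+O(\varepsilon),\qquad \|T\|\le\frac2{r+\gamma}+O(\varepsilon)<\frac1\gamma.$$

*Step 2: the initial state.* By (13) and Hurwitz's theorem, $\phi$ has a zero
$$s_0=j+\varepsilon\big(r/(2N)+o(1)\big).$$
For small $\varepsilon$, we have $\operatorname{Re}s_0>\alpha$ and $F(s_0)\mathbf 1\ne0$. By Lemma 2, the network with $y_c=0$ has a solution with input
$$u^0(t)=a\operatorname{Re}\big(F(s_0)\mathbf 1e^{s_0t}\big),\qquad a>0.$$
The transform $\hat u^0$ is nonzero, rational and strictly proper, and its only poles are $s_0$ and $\bar s_0$. Choose $a$ so that $\gamma^2\|\hat u^0\|_\alpha^2>\beta$, and take the initial state of this solution.

Suppose, for a contradiction, that a trajectory from this state satisfies (3), (4) and $\Pi y\in\mathcal L_{2,\alpha}$.

*Step 3: all its signals belong to $\mathcal L_{2,\alpha}$.* The inverse of agent $i$ is the stable system $\varepsilon B_i$. Thus $u=\varepsilon By+\zeta$, where $B$ acts as a causal operator and $\zeta$ decays exponentially. Write $y=\Pi y+\eta\mathbf 1$. Then $\mathbf 1^Tu=0$ gives
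$$\varepsilon\psi\,\eta=-\mathbf 1^T(\varepsilon B\Pi y+\zeta).$$
The function $1/\psi$ is proper and has no pole in $\operatorname{Re}s\ge\alpha$. Therefore $\eta$, $y$ and $u$ belong to $\mathcal L_{2,\alpha}$. Multiplying (4) by $2\alpha e^{-2\alpha t}$ and integrating over $t$ yields
$$\|y_c\|_\alpha^2\le\gamma^2\|u\|_\alpha^2+\beta.\tag{14}$$

*Step 4: orthogonality.* The difference of the two trajectories starts from the zero state. By (6),
$$\hat u-\hat u^0=T\hat y_c$$
for large $\operatorname{Re}s$. This identity extends meromorphically to $\operatorname{Re}s>\alpha$. It therefore holds almost everywhere on the line $\operatorname{Re}s=\alpha$, where $T$ and $\hat u^0$ have no poles.

The function $\hat u$ belongs to the Hardy space $H_2$ to the right of this line, while $\hat u^0$ belongs to $H_2$ to its left. They are orthogonal. Step 1 and (14) now give
$$\gamma^2\big(\|\hat u\|_\alpha^2+\|\hat u^0\|_\alpha^2\big)=\gamma^2\|T\hat y_c\|_\alpha^2\le\|\hat y_c\|_\alpha^2\le\gamma^2\|\hat u\|_\alpha^2+\beta.$$
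This contradicts the choice of $a$. ∎

Lemma 1 and Theorem 2 together give the following equality.

**Corollary 1.** *For a group $P$ of passive LTI agents, let $\gamma(P)$ be the infimal gain of the PFCs that synchronize $P$. Then $\sup_P\gamma(P)=r$. The supremum is unchanged if each agent is restricted to at most two states.*

### 4.3. Smooth nonlinear compensators

Call a PFC *smooth* if it maps every $C^\infty$ input to a locally Lipschitz output. This includes every forward complete model $\dot x_c=f_c(t,x_c,u)$, $y_c=h_c(t,x_c,u)$ with locally Lipschitz $f_c$ and $h_c$.

**Theorem 3.** *For every smooth PFC of gain at most $\gamma<r$, there are lossless agents of the form (2), with two states each, that it does not synchronize.*

**Proof.** We first construct signals satisfying (3) along which every agent absorbs energy. Let $q_k(t)=\sqrt2\sin2\pi kt$ for $k=1,\dots,N$, and put $u^*=v+\varepsilon\Pi q$. Fix $\varepsilon>0$ so small that
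$$b:=-\int_0^1u^{*T}(M+\gamma I)u^*dt=r-\gamma+O(\varepsilon^2)>0.$$
Let $y_c$ be the response of the PFC to $u^*$, and let $\bar y=-Mu^*-y_c$. By (4) and the inequality $2u^{*T}y_c\le\gamma|u^*|^2+|y_c|^2/\gamma$,
$$\int_0^nu^{*T}\bar y\,dt\ge bn-\frac\beta{2\gamma},\qquad n=0,1,\dots\tag{15}$$

Define $e^n\in\mathbb R^N$ by $e^n_i=\int_n^{n+1}u_i^*\bar y_i\,dt$. On $[n,n+1]$, set
$$c=-\varepsilon^{-1}q^Te^n,\qquad y^*=\bar y+c\mathbf 1.$$
Since $q$ vanishes at the integers, $y^*$ is locally Lipschitz. Since $\int_n^{n+1}u^*q^Tdt=\varepsilon\Pi$, every agent receives the same energy in each period:
$$\int_n^{n+1}u_i^*y_i^*dt=(e^n-\Pi e^n)_i=\mathbf 1^Te^n/N.$$

By (4) and the Cauchy–Schwarz inequality, $\int_n^{n+1}|y_c|\,dt=O(\sqrt{n+1})$. The same bound follows for $|e^n|$ and for $\int_n^{n+1}|y^*|\,dt$. With (15), this gives
$$E_i(t):=\int_0^tu_i^*y_i^*\ge bt/N-O(\sqrt{t+1}).$$
Hence there is a constant $E_0$ such that $E_0+E_i(t)-\ln(1+t^2)\ge1/2$ for all $i$ and $t\ge0$.

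We now realize these signals. Take a smooth function $k$ with $k(0)=0$ and $k(z)=1/z$ for $z\ge1$. Let agent $i$ be
$$\dot\xi_i=z_ik(z_i),\qquad \dot z_i=k(z_i)\Big(y_i^*(|\xi_i|)u_i-\frac{2\xi_i}{1+\xi_i^2}\Big),\qquad y_i=z_ik(z_i)\,y_i^*(|\xi_i|).$$
This system has the form (2). The function $V_i=z_i^2/2+\ln(1+\xi_i^2)$ satisfies $\dot V_i=u_iy_i$, so the agent is lossless.

Under the input $u_i^*$, the agent has the solution
$$\xi_i=t,\qquad z_i=\sqrt{2\big(E_0+E_i(t)-\ln(1+t^2)\big)}\ge1,$$
with output $y_i^*$. Thus $(u^*,y^*,y_c)$ solves the closed loop. Finally, $u^{*T}\Pi y^*=u^{*T}\bar y$ and $u^*$ is bounded, so (15) rules out $\Pi y^*\to0$. ∎

## 5. Effects of Switched Compensation on Communication Graphs

Section 4 does not cover a switched PFC acting on agents without feedthrough. In this case the gain can be lower than $r$.

### 5.1. Convergence with small switched gains

Let $\Delta=\operatorname{diag}(\delta_1,\dots,\delta_N)$ be real. The local PFC $y_c=\Delta u$ gives $u=-K(\Delta)y$ whenever $p(\Delta)\neq0$, where
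$$K(\Delta)=(I+L\Delta)^{-1}L,\qquad p(\Delta)=\det(I+L\Delta).$$
Define
$$\rho=\inf\{\|\Delta\|:\ \Delta\text{ real and diagonal},\ p(\Delta)=0\}.$$
Clearly $\rho\ge1/\|L\|$, and $\rho\le1/|L_{ii}|$ whenever $L_{ii}\ne0$.

**Lemma 3.** *Let $\gamma>\rho$, and let $\bar\Delta$ be any real diagonal matrix with $p(\bar\Delta)\ne0$. Then $K(\bar\Delta)$ is a convex combination of finitely many matrices $K(\Delta_l)$ with $\|\Delta_l\|<\gamma$ and $p(\Delta_l)\ne0$.*

**Proof.** Column $i$ of $I+L\Delta$ is an affine function of $\delta_i$ alone. Hence $p$ and the entries of $pK$ are polynomials of degree at most one in each variable.

*Step 1: $p$ is irreducible and depends on every variable.* Near $\Delta=0$,
$$\partial_i\partial_k\log p=-K_{ik}K_{ki},\qquad K=\sum_{n\ge0}(-L\Delta)^nL.$$
For $i\ne k$, strong connectivity gives a shortest sequence $i=i_0,\dots,i_n=k$ with all $L_{i_{l-1}i_l}\ne0$. The nodes of a shortest path are ordered by their distance from $i$, so no other ordering of these nodes gives a path from $i$ to $k$. The coefficient of $\delta_{i_1}\cdots\delta_{i_{n-1}}$ in $K_{ik}$ is therefore $\pm\prod_lL_{i_{l-1}i_l}\ne0$.

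It follows that no mixed derivative $\partial_i\partial_k\log p$ vanishes identically. In particular, $p$ depends on every variable. In a factorization of $p$ into two nonconstant polynomials, the factors would involve disjoint sets of variables, and some mixed derivative would vanish. So $p$ is irreducible.

*Step 2: linear functionals that are bounded above are constant.* Let
$$\mathcal K=\{K(\Delta):\ \|\Delta\|<\gamma,\ p(\Delta)\ne0\},$$
and let $\ell$ be a real linear functional that is bounded above on $\mathcal K$. Write $\ell(K)=q/p$, where $q$ has degree at most one in each variable.

The polynomial $p$ is harmonic and nonconstant, and it has a zero in the open cube $\|\Delta\|<\gamma$. It therefore takes both signs there. Join two points of opposite sign by changing one coordinate at a time, and perturb them so that $p\ne0$ at all corners of the path. Then $p$ changes sign along a segment parallel to some axis $i$.

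Write $p=p_1\delta_i+p_0$ and $q=q_1\delta_i+q_0$. On this segment and on all nearby parallel segments, $p$ has a simple zero. The polynomial $q$ must vanish at that zero, since otherwise $q/p$ is unbounded above. Thus $p_1q_0=p_0q_1$ on an open set, and hence identically. This gives $p_1q=q_1p$.

The irreducible polynomial $p$ does not divide $p_1$, which is nonzero and independent of $\delta_i$. So $p$ divides $q$. Comparing degrees in each variable shows that $q/p$ is constant. Consequently, $\ell$ equals $\ell(K(\bar\Delta))$ on all of $\mathcal K$.

*Step 3: separation.* Suppose that $K(\bar\Delta)\notin\operatorname{conv}\mathcal K$. Disjoint nonempty convex sets in finite dimension can be properly separated. Hence some $\ell$ satisfies $\ell\le\ell(K(\bar\Delta))$ on $\mathcal K$, with strict inequality somewhere. This contradicts Step 2. ∎

Fix $\gamma>\rho$ and $\nu>r$. By Lemma 3,
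$$\bar K:=K(\nu I)=\sum_l\theta_lK(\Delta_l),\qquad \theta_l>0,\quad\sum_l\theta_l=1,\quad\|\Delta_l\|<\gamma.$$
For $\tau>0$, divide $[0,\infty)$ into consecutive cycles of lengths $\tau/n$, $n=1,2,\dots$ Within each cycle, let $\Delta(t)=\Delta_l$ for the fraction $\theta_l$ of the time. The compensator
$$y_{ci}=\delta_i(t)u_i\tag{16}$$
is local and memoryless, and its gain is less than $\gamma$. It switches finitely often on bounded intervals, and its output vanishes with its input, as [1] requires.

**Theorem 4.** *Let $\gamma>\rho$, and apply (16) to passive agents of the form (2).*

*(i) For each compact set of initial states, there is $\tau_0>0$ such that, if $\tau<\tau_0$, every solution from that set is bounded and satisfies $\Pi y\to0$ and $u\to0$.*

*(ii) If the agents are passive LTI agents without feedthrough, the same conclusions hold for every initial state and every $\tau>0$.*

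**Proof.** The vector $\bar u=-\bar Ky$ satisfies $\mathbf 1^T\bar u=0$ and $\Pi y=-(M+\nu I)\bar u$. Hence, for some $\kappa>0$,
$$y^T\bar Ky=\bar u^T(M+\nu I)\bar u\ge(\nu-r)|\bar u|^2\ge\kappa|\Pi y|^2.\tag{17}$$

Let $S(t)=\int_0^t\big(K(\Delta(t'))-\bar K\big)dt'$. It vanishes at the end of every cycle, so $\|S\|\le c_1\tau/n$ during cycle $n$, with $c_1$ independent of $\tau$ and $n$. In particular, $\int_0^\infty\|S\|\le2c_1\tau^2$.

Put $W=V+y^TSy$. By passivity and (17), almost everywhere,
$$\dot W\le-\kappa|\Pi y|^2+2\|S\|\,|y|\,|\dot y|.\tag{18}$$

For (i), suppose that $V\le V_0$ on the initial set. While the state lies in the compact set $\{V\le V_0+1\}$, both $|y|$ and $|\dot y|$ are bounded by a constant $c_2$ independent of $\tau$. During that time, (18) gives
$$V(t)+\kappa\int_0^t|\Pi y|^2\le V_0+c_1c_2^2(\tau+4\tau^2).$$
For small $\tau$, the right side is less than $V_0+1$, so the state never leaves this set. The signal $\Pi y$ is then square integrable and Lipschitz, and it tends to zero by Barbalat's lemma. So does $u=-K(\Delta(t))\Pi y$.

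For (ii), solutions exist for all time. With quadratic storage functions, $|y|^2+|y||\dot y|\le c_3V$ for a constant $c_3$. Since $S(t)\to0$, we have $V\le2W$ for large $t$, and then $\dot W\le4c_3\|S\|W$. Grönwall's inequality shows that the state is bounded. Integrating (18) and applying Barbalat's lemma completes the proof. ∎

**Remark 2.** Convergence is also global for nonlinear agents if a central supervisor that knows $\Pi y$ selects the gain, in the manner of [15]. The supervisor chooses $l$ to maximize $y^TK(\Delta_l)y$, which depends only on $\Pi y$. By (17), the maximum is at least $\kappa|\Pi y|^2$. It keeps this $l$ until $y^TK(\Delta_l)y=\kappa|\Pi y|^2-e^{-t}$, and then chooses again.

This gives $\dot V\le-\kappa|\Pi y|^2+e^{-t}$. The state is bounded, so $y$ is Lipschitz and switching times cannot accumulate. Barbalat's lemma gives $\Pi y\to0$.

### 5.2. Optimality on undirected graphs

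**Theorem 5.** *Let $L=L^T$. Then $\rho=1/\|L\|$, and no PFC of gain at most $1/\|L\|$ synchronizes the integrators $\dot y=u$. Consequently, a PFC of gain at most $\gamma$ that synchronizes every group of passive LTI agents without feedthrough exists if and only if $\gamma>1/\|L\|$.*

**Proof.** If $\lambda$ is an eigenvalue of $L$ with $|\lambda|=\|L\|$, then $p(-I/\lambda)=0$. Hence $\rho=1/\|L\|$, and Theorem 4(ii) gives sufficiency.

For the integrators, put $W=-y^TMy$. Then $\dot W=-2y^TMu$, and $W\le r|\Pi y|^2$ by (1). Equation (3) gives $\Pi y_c=-Mu-\Pi y$ and $u=LMu$. Therefore
$$|y_c|^2\ge|Mu|^2-\dot W+|\Pi y|^2\ge\frac{|u|^2}{\|L\|^2}-\dot W+|\Pi y|^2.$$
Integrating and using (4) with $\gamma=1/\|L\|$, we obtain
$$r|\Pi y(t)|^2\ge W(t)\ge W(0)-\beta+\int_0^t|\Pi y|^2.$$
Take $y(0)=av$ with $ra^2>\beta$. Then $r|\Pi y(t)|^2\ge(ra^2-\beta)e^{t/r}$, so the outputs do not synchronize. ∎

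### Example 2

Take an undirected triangle with weights $1$, $1$ and $-(1+\eta)/2$, where $0<\eta<3$. Its Laplacian eigenvalues are $0$, $3$ and $-\eta$. The threshold in Theorems 1–3 is $r=1/\eta$, while the threshold in Theorem 5 is $1/3$. Their ratio is unbounded as $\eta\to0$.

Switching also helps on the directed graph of Example 1. There $p\big(t\operatorname{diag}(1,-1,-1,1)\big)=1-3t-t^2$, so $\rho<0.303$, whereas $r=0.5$.

**Remark 3.** The design (16) uses knowledge of $L$, a common clock and an unbounded switching rate. Its algebraic loops may be nearly singular, so the inputs can be large although the PFC gain is small. Theorems 4 and 5 optimize that gain and say nothing about control effort or robustness.

## 6. Conclusion

On every graph considered here, the threshold $r$ of [1] is the exact worst-case PFC gain for scalar passive LTI agents, even when the compensator is arbitrary and is designed for the agents. Without agent feedthrough, it remains exact for stable LTI compensators and for smooth compensators chosen before the agents. Switching lowers it to exactly $1/\|L\|$ for linear agents without feedthrough on undirected graphs. For these agents on directed graphs, we have proved only the upper bound $\min\{r,\rho\}$ for general compensators, and the exact threshold remains open.

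## References

[1] M. Li, I. Lestas, L. Qiu, Parallel feedforward compensation for output synchronization: Fully distributed control and indefinite Laplacian, Systems & Control Letters (2022), arXiv:2110.12787.

[2] N. Chopra, M. W. Spong, Passivity-based control of multi-agent systems, in: Advances in Robot Control, Springer, 2006, pp. 107–134.

[3] D. Zelazo, M. Bürger, On the definiteness of the weighted Laplacian and its connection to effective resistance, in: 53rd IEEE Conference on Decision and Control, 2014, pp. 2895–2900.

[4] I. Bar-Kana, On parallel feedforward and simplified adaptive control, IFAC Proceedings Volumes 20 (2) (1987) 99–104.

[5] H. Kim, S. Kim, J. Back, H. Shim, J. H. Seo, Design of stable parallel feedforward compensator and its application to synchronization problem, Automatica 64 (2016) 208–216.

[6] R. J. Caverly, J. R. Forbes, $H_\infty$-optimal parallel feedforward control using minimum gain, IEEE Control Systems Letters 2 (2018).

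[7] J. E. Colgate, N. Hogan, Robust control of dynamically interacting systems, International Journal of Control 48 (1) (1988) 65–88.

[8] S. Stramigioli, Energy-aware robotics, in: Mathematical Control Theory I, Springer, 2015, pp. 37–50.

[9] S. Z. Khong, A. van der Schaft, The converse of the passivity and small-gain theorems for input-output maps, Automatica (2018), arXiv:1707.00148.

[10] A. Megretski, S. Treil, Power distribution inequalities in optimization and robustness of uncertain systems, Journal of Mathematical Systems, Estimation, and Control 3 (3) (1993) 301–319.

[11] J. S. Shamma, Robust stability with time-varying structured uncertainty, IEEE Transactions on Automatic Control 39 (4) (1994) 714–724.

[12] A. Packard, J. Doyle, The complex structured singular value, Automatica 29 (1) (1993) 71–109.

[13] S. Takeda, A. R. Bergen, Instability of feedback systems by orthogonal decomposition of $L_2$, IEEE Transactions on Automatic Control 18 (6) (1973) 631–636.

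[14] S. Hara, T. Iwasaki, Y. Hori, Instability margin analysis for parametrized LTI systems with application to repressilator, Automatica 136 (2022).

[15] M. Wicks, P. Peleties, R. DeCarlo, Switched controller synthesis for the quadratic stabilisation of a pair of unstable linear systems, European Journal of Control 4 (2) (1998) 140–147.

[16] D. J. Stilwell, E. M. Bollt, D. G. Roberson, Sufficient conditions for fast switching synchronization in time-varying network topologies, SIAM Journal on Applied Dynamical Systems 5 (1) (2006) 140–156.

[17] O. Brune, Synthesis of a finite two-terminal network whose driving-point impedance is a prescribed function of frequency, Journal of Mathematics and Physics 10 (1931) 191–236.
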